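# A Critical Dimension for Multivariate Global-Local Priors in Small Area Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Global-local (GL) priors are used in small area estimation because they are expected to leave large random effects nearly unshrunk. We ask whether this protection survives when $k$ responses share one local variance and the global matrix has an inverse Wishart prior. We assume covariates in general position and a local density of the form $t^{a-1}L(t)$ with $\log L$ Lipschitz. If $k\le 2a+1$, the hierarchical Bayes estimator has bounded mean squared error (MSE). If $k>2a+1$ and there are enough areas, its maximum MSE over a ball of radius $R$ has exact order $\log R$. For the horseshoe with $k\ge3$ and many areas, the maximum MSE is finite when the fraction of areas with random effects is fixed below $1/k$, and infinite when it is fixed above $1/k$. We also give lower bounds for other global priors and the exact condition under which the shrinkage factor vanishes as the global matrix grows.

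## 1. Introduction

Small area estimation improves noisy direct estimates by shrinking them toward a regression fit. The gain is an average one, and an area that the regression describes badly can be harmed. Fay and Herriot [1], following Efron and Morris [2], guarded against this by limiting the distance between their estimates and the direct ones. Such a limit keeps the MSE bounded, whatever the true means are.

Later work accommodated exceptional areas through the prior. Datta and Mandal [3] used spike-and-slab random effects. Tang et al. [4] used GL priors, in which a local variance lets an area escape the common shrinkage. Ghosh et al. [5] extended the GL model to $k$ responses, and Nishina et al. [6] treat multivariate spatial data. In [5], the random effect of area $i$ has covariance $\lambda_i^2\Sigma$, with a scalar local parameter and an unknown global matrix. Theorem 4 of [5] shows that, *given* $\Sigma$ and the regression coefficients, the shrinkage factor of an area vanishes as its residual grows. The estimator used in practice, however, averages over these parameters.

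Our aim is to determine how far the protection extends to that estimator. Under the conditions of Section 2, its MSE is bounded for every number of areas if and only if $k\le 2a+1$, where $a$ is the exponent of the local prior at the origin. Heavier tails do not move this threshold. All four GL priors fitted in [5] exceed it, since $k=4$ there. The ordinary multivariate Fay–Herriot model with the same global prior has bounded MSE in every dimension.

Section 2 gives the model and the upper bounds. Section 3 constructs the matching example, finds the critical fraction of outlying areas, and treats other global priors. Section 4 concerns the shrinkage factor, and Section 5 contains final remarks. Proofs are collected in Appendix A.

Bounded shrinkage for a *fixed* global scale was proved for the horseshoe by Carvalho et al. [7], for the grouped horseshoe by He and Wand [8], and for the univariate Fay–Herriot model by Bhadra and Polson [9]. Van der Pas et al. [10] obtained contraction rates with an unknown scalar global parameter. These results do not cover an unknown global matrix.

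The idea of placing outliers in a subspace comes from the breakdown theory of scatter estimators (Maronna [11], Tyler [12]). Its closest Bayesian version is due to Arashi and Sadeghkhani [13]. They show that the posterior of a shared shape matrix degenerates when too many outliers have a common direction. Their model has no separate sampling error, and their assumptions correspond to $a>k/2$. In that range, our Theorem 1 shows that the MSE of the area means stays bounded. Our proofs also use Brown's [14] formula for the posterior mean and a score inequality of the type used by Jiang and Zhang [15].

## 2. The Hierarchical Model

Writing $t_i=\lambda_i^2$, the model of [5] is

$$
\begin{gathered}
y_i=\theta_i+e_i,\qquad \theta_i=Bx_i+u_i,\qquad e_i\sim N_k(0,V_i),\qquad \pi(B)=1,\\
u_i\mid t_i,\Sigma\sim N_k(0,t_i\Sigma),\qquad t_i\overset{iid}{\sim}\pi,\qquad \Sigma\sim\pi_\Sigma,\qquad i=1,\dots,m.
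\end{gathered}\tag{1}
$$

Here $B$ is $k\times p$ with $1\le p<m$, and both $\pi$ and $\pi_\Sigma$ are proper. The $V_i$ are known, with $v_mI\le V_i\le v_MI$ and $v_m>0$. The matrices $Y$, $X$ and $\theta$ have rows $y_i^\top$, $x_i^\top$ and $\theta_i^\top$. The eigenvalues of $\Sigma$ are $s_1\ge\dots\ge s_k$. We use three conditions.

- **(C1)** $\pi(t)=t^{a-1}L(t)$, where $a>0$ and $\log L$ is Lipschitz on $[0,\infty)$.
- **(C2)** Any $p$ of the vectors $x_i$ are linearly independent.
- **(C3)** $\pi_\Sigma(\Sigma)\propto|\Sigma|^{-(\nu+k+1)/2}\exp\{-\operatorname{tr}(\Psi\Sigma^{-1})/2\}$, with $\Psi>0$ and $\nu>k-1$.

Condition (C1) holds for the Laplace (LA) prior $\pi(t)=e^{-t}$. It also holds for the normal beta prime (NBP) priors $\pi(t)\propto t^{a-1}(1+t)^{-a-b}$, $a,b>0$. These include the horseshoe (HS), Strawderman–Berger (SB) and normal-exponential-gamma (NEG) priors.

Let $\hat\theta=E(\theta\mid Y)$. For true means $\theta^0$, put

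$$
\operatorname{MSE}(\theta^0)=E_{\theta^0}\|\hat\theta-\theta^0\|_F^2,
$$

where $y_i\sim N_k(\theta_i^0,V_i)$ independently. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, including $m$, but not on $Y$, $\Sigma$, the $t_i$, $\theta^0$ or $R$.

**Theorem 1.** *Assume (C1)–(C3).*

*(a) If $k\le 2a+1$, then $E(\|\theta-Y\|_F^2\mid Y)\le C$ for all $Y$, and $\sup_{\theta^0}\operatorname{MSE}(\theta^0)<\infty$.*

*(b) For every $k$, we have $E(\|\theta-Y\|_F^2\mid Y)\le C\log(2+\|Y\|_F)$ and $\operatorname{MSE}(\theta^0)\le C\log(2+\|\theta^0\|_F)$.*

Appendix A.2 contains the proof. At the boundary $k=2a+1$, the argument relies on the integration over $B$.

**Remark 1.** In the ordinary Fay–Herriot model, $t_i\equiv1$ and $y_i-\hat\theta_i=V_iE(\Sigma^{-1}u_i\mid Y)$. Also, $\|\Sigma^{-1}u_i\|^2\le\operatorname{tr}(\Sigma^{-1})\,u_i^\top\Sigma^{-1}u_i$. Under (C3), inequality (A4) below and the Cauchy–Schwarz inequality therefore bound $\|\hat\theta-Y\|_F$ uniformly in $Y$, for every $k$. The failure described next is caused by the local parameters.

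## 3. Lower Bounds and Prior Selection

### 3.1. Masking by Outlying Areas

Fix an integer $1\le r\le k-1$. Call areas $1,\dots,n$ *outlying* and the other $n_0=m-n$ areas *ordinary*. Put $n_1=n-p-r+1$, and suppose that $n_1\ge1$ and $n_0>p$.

Let $\mathcal K\subset\mathbb R^{n\times r}$ be a fixed compact set of positive volume such that, for every $\xi\in\mathcal K$, any $p+r$ of the vectors $(x_i,\xi_i)$ are linearly independent. By (C2), a small closed ball around almost any point will do. We consider the true means

$$
\theta_i^0=(R\xi_i,0)\in\mathbb R^r\times\mathbb R^{k-r}\quad(i\le n),\qquad \theta_i^0=\eta_i\in\mathbb R^k\quad(i>n).\tag{2}
$$

Let $P_\eta$ be the law of $Y$ when $\xi$ is uniform on $\mathcal K$. The outlying areas thus have large effects in the first $r$ responses only. Define the seminorm

$$
d(\theta)=\min_{B}\Big\{\sum_{i>n}\sum_{l>r}\big(\theta_{il}-(Bx_i)_l\big)^2\Big\}^{1/2}\le\|\theta\|_F .
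$$

It measures how far the *other* responses of the *ordinary* areas are from a regression surface.

**Theorem 2.** *Assume (C1)–(C3), and let $P(t_i>x)=O(x^{-b})$ as $x\to\infty$ for some $b\ge0$. Suppose that*

$$
(r-2a)n_0>rp,\qquad n_1>r\nu,\qquad (k-r+2b)n_1>r\nu+2an_0.\tag{3}
$$

*Then there is $c_0>0$ such that, as $R\to\infty$,*

$$
P_\eta\big[E\{d(\theta)\mid Y\}\le R^{-c_0}\big]\to1
\quad\text{uniformly over }\|\eta\|_F^2\le c_0\log R .
$$

The proof is in Appendix A.3. The posterior forces the last $k-r$ responses of all ordinary areas onto a regression surface, although they may be arbitrarily many standard errors away from every such surface.

Interval estimates fail as well. Fix $\eta$ and a contrast $\sum_{i>n}w_i\theta_{ik}$ with $\sum_{i>n}w_ix_i=0$ and nonzero true value. Its posterior concentrates at zero, so its equal-tailed credible intervals have $P_\eta$-coverage tending to zero.

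Informally, the outlying areas inflate $r$ eigenvalues of $\Sigma$ to order $R^2$. For an ordinary area, the posterior density of $t_i$ is then roughly $t^{a-1-r/2}$ on $(R^{-2},1)$. If $r>2a$, it piles up at the lower end. Since all responses share $t_i$, the remaining $k-r$ random effects are switched off.

**Corollary 1.** *Assume (C1)–(C3), $k>2a+1$, and*

$$
m>m_0:=p+k-2+(k-1)\nu+(2a+1)\Big(\Big\lfloor\frac{(k-1)p}{k-1-2a}\Big\rfloor+1\Big).
$$

*Then, for all large $R$,*

$$
c\log R\le\sup_{\|\theta^0\|_F\le R}\operatorname{MSE}(\theta^0)\le C\log R .
$$

**Example 1.** The income analysis in [5] has $m=51$, $k=4$, $p=2$ and $\nu=4$. Condition (C2) holds if the values of the covariate are distinct. Then $m_0=24$ for HS, and $m_0=37$ for LA, SB and NEG. All four estimators therefore have unbounded MSE, whatever the $V_i$ are.

### 3.2. Sparse Random Effects

GL priors are intended for situations where few areas need random effects, so it matters how many outlying areas are required. Let $\Theta_n$ consist of all $\theta^0$ such that, for some $B^0$, we have $\theta^0_i=B^0x_i$ in all but at most $n$ areas.

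**Theorem 3.** *Assume (C2), (C3) and an NBP local prior with $k>2a+1$. Put*

$$
r=\lfloor2a\rfloor+1,\qquad \epsilon^*=\frac{2a}{k-r+2a+2b}.
$$

*Fix $\epsilon\in(0,1)$ and let $n=\lfloor\epsilon m\rfloor$. For all $m$ above a threshold depending only on $k,p,\nu,a,b,\epsilon$, the supremum of $\operatorname{MSE}(\theta^0)$ over $\Theta_n$ is infinite if $\epsilon>\epsilon^*$ and finite if $\epsilon<\min(\epsilon^*,1/2)$.*

This is proved in Appendix A.4. The critical fraction is thus exactly $\epsilon^*$ whenever $\epsilon^*\le1/2$. That covers the three NBP priors used in [5], as Table 1 shows.

**Example 2.** For LA with $k\ge4$, Theorem 2 applies with $r=3$ and arbitrarily large $b$. The number of outlying areas needed then does not grow with $m$. With $k=\nu=4$ and $p=2$, take $n=17$ and one nonzero $\eta_i$. This shows that the maximum MSE over $\Theta_{18}$ is infinite for every $m\ge24$.

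**Table 1.** Critical dimensions and fractions under (C2) and (C3).

| Prior | $a$ | $b$ | MSE is bounded for every $m$ exactly when | Critical fraction for larger $k$ |
|---|---|---|---|---|
| LA | $1$ | – | $k\le3$ | $0$ |
| SB | $1$ | $1/2$ | $k\le3$ | $2/k$ |
| HS | $1/2$ | $1/2$ | $k\le2$ | $1/k$ |
| NEG | $1$ | $3/4$ | $k\le3$ | $4/(2k+1)$ |

### 3.3. Other Global Priors

Replacing the inverse Wishart prior by another prior with polynomial tails does not help. A prior with more mass near singular matrices can make matters worse.

**Theorem 4.** *Assume (C1), (C2) and $k\ge2$. Suppose that, for some $N>0$, one of the following holds:*

*(i) $k>2a+1$, and $\pi_\Sigma(\Sigma)\ge cs_1^{-N}$ whenever $s_k\ge1$;*

*(ii) the local prior is NBP, and $\pi_\Sigma(\Sigma)\ge cs_k^{N}$ whenever $s_1\le2$.*

*Then, for every sufficiently large $m$ and all large $R$,*

$$
\sup_{\|\theta^0\|_F\le R}\|E_{\theta^0}\hat\theta-\theta^0\|_F^2\ge c\log R .
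$$

See Appendix A.5 for the proof.

**Example 3.** The Huang–Wand prior [16] and the matrix-$F$ prior [17] have densities bounded below by a constant times a negative power of $s_1+1/s_k$. They therefore satisfy the bounds in both (i) and (ii). Combined with any NBP local prior, they give unbounded bias for large $m$ already when $k=2$.

## 4. Shrinkage Factor

The shrinkage factor of [5] can be written as $S_{GL,i}=V_i(V_i+t_i\Sigma)^{-1}$. Its behavior as $\Sigma$ grows has a similar threshold.

**Theorem 5.** *Assume (C1) and fix $B$ and $y_i$. Let $\Sigma$ run through any sequence with $\|\Sigma^{-1}\|_F\to0$.*

*(a) If $k\le2a$, then $P(\|S_{GL,i}\|_F>\epsilon\mid B,\Sigma,y_i)\to0$ for every $\epsilon>0$.*

*(b) If $k>2a$, then $\liminf P(\|S_{GL,i}\|_F>1/2\mid B,\Sigma,y_i)>0$.*

The short proof is in Appendix A.6.

**Remark 2.** Examples 3 and 4 of [5] assert the limit in (a) for all $k$, provided that $s_1/s_k$ stays bounded. Theorem 5 shows that this proviso is unnecessary when $k\le2a$, and that the assertion fails when $k>2a$. There is no conflict with the inequality in Theorem 3 of [5], whose constant $K_i$ grows with the free parameter used in those examples.

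## 5. Final Remarks

When one local variance serves $k$ responses, its prior should depend on $k$. Under (C1)–(C3), the choice $a=k/2$ gives bounded MSE and the limit in Theorem 5(a). It also keeps the pole of the random effect density at zero, because $\int t^{-k/2}\pi(t)\,dt=\infty$ exactly when $a\le k/2$. No other value has all three properties. The Gibbs sampler of [5] already allows this choice. A dimension-dependent exponent also appears, for a different reason, in the Bayesian group lasso [18].

Our results concern the worst case, and $\log R$ grows slowly. They do not imply that the income estimates reported in [5] are inaccurate. We have not determined the constant in front of $\log R$, its dependence on $m$, the smallest possible $m_0$, or the critical fraction when $\epsilon^*>1/2$.

## Appendix A

### Appendix A.1. Preliminaries

Let $\phi(z;A)$ be the $N_k(0,A)$ density, let $\|\cdot\|$ be the Euclidean or operator norm, and put $\omega=1+1/s_k$. We often use

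$$
\phi(z;A)\le K^{k/2}\phi(z;A')\ \text{ if }A\le A'\le KA;\qquad 1+xs\ge\frac{1+x}{\omega}\ \text{ if }x\ge0,\ s\ge s_k.\tag{A1}
$$

Write $\mathbf t=(t_1,\dots,t_m)$ and define

$$
M(Y\mid\Sigma,\mathbf t)=\int\prod_{i}\phi(y_i-Bx_i;V_i+t_i\Sigma)\,dB .
$$

Let $M(Y\mid\Sigma)$ and $M(Y)$ be its prior averages. Up to a constant, $M(Y\mid\Sigma,\mathbf t)$ is the density of $Z^\top Y$, where the columns of $Z$ are an orthonormal basis of the null space of $X^\top$. This is a centered normal density with covariance at least $v_mI$. By the Cauchy–Schwarz inequality, for unit vectors $v\in\mathbb R^k$ and $w\in\mathbb R^m$ with $X^\top w=0$,

$$
M(Y\mid\Sigma,\mathbf t)\le C\exp\Big\{-\frac{(w^\top Yv)^2}{2\sum_iw_i^2(v_M+t_iv^\top\Sigma v)}\Big\}\le C.\tag{A2}
$$

Put $Q=\sum_i(y_i-\theta_i)^\top V_i^{-1}(y_i-\theta_i)$, so that $\|\theta-Y\|_F^2\le v_MQ$. A tilde will indicate that every $V_i$ is replaced by $2V_i$. Since $\exp(e^\top V^{-1}e/4)\phi(e;V)=2^{k/2}\phi(e;2V)$, we have

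$$
E(e^{Q/4}\mid\Sigma,Y)=2^{mk/2}\frac{\tilde M(Y\mid\Sigma)}{M(Y\mid\Sigma)},\qquad E(Q\mid Y)\le4\log\frac{C}{M(Y)}.\tag{A3}
$$

The inequality follows from the unconditional form of the identity, Jensen's inequality and $\tilde M\le C$.

Under (C3), the full conditional of $\Sigma^{-1}$ is Wishart with mean $(m+\nu)(\Psi+\sum_iu_iu_i^\top/t_i)^{-1}$. Hence, for all $Y$,

$$
E(\operatorname{tr}\Sigma^{-1}\mid Y)\le(m+\nu)\operatorname{tr}\Psi^{-1},\qquad E\Big(\sum_iu_i^\top\Sigma^{-1}u_i/t_i\,\Big|\,Y\Big)\le k(m+\nu).\tag{A4}
$$

The measure $\iota(d\Sigma)=|\Sigma|^{-(k+1)/2}d\Sigma$ is invariant under $\Sigma\mapsto A\Sigma A^\top$. In particular, $\iota\{\Lambda\le\Sigma\le2\Lambda\}$ does not depend on $\Lambda$. The prior in (C3) has $\iota$-density $\pi_0(\Sigma)\propto|\Sigma|^{-\nu/2}e^{-\operatorname{tr}(\Psi\Sigma^{-1})/2}$, so

$$
P(\Lambda\le\Sigma\le2\Lambda)\ge c|\Lambda|^{-\nu/2}\qquad\text{for all }\Lambda\ge I.\tag{A5}
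$$

Finally, put $j=\min(k,\lfloor2a\rfloor+1)$, $\beta=1/(2m)$ and $\chi(w)=(1+1/|w|)^\beta$. Suppose that $w_1,\dots,w_m$ are affine functions of $H\in\mathbb R^{k\times p}$ whose gradients have norm at least $c$. Then, on every unit cube,

$$
\int\prod_i\chi(w_i(H))\,dH\le\prod_i\Big\{\int(1+|w_i(H)|^{-1/2})\,dH\Big\}^{1/m}\le C.\tag{A6}
$$

The first step is Hölder's inequality. For the second, integrate first along the coordinate with the largest slope.

**Lemma A1.** *Let $G=\operatorname{diag}(g_l)>0$ and $G_\tau=\operatorname{diag}(g_l/\rho_l(\tau))$ for $0<\tau\le1$. Suppose that $1\le\rho_l(\tau)\le3/\tau$ for all $l$, and $\rho_l(\tau)\le K$ for $l\ge j$. Then*

$$
\int_0^1\tau^{a-1}\phi(z;G_\tau)\,d\tau\le CK^{k/2}\chi(z_1/\sqrt{g_1})\,\phi(z;G).
$$

**Proof.** With $w_l=z_l/\sqrt{g_l}$, the ratio $\phi(z;G_\tau)/\phi(z;G)$ is the product of the factors $\psi_l=\rho_l^{1/2}e^{-(\rho_l-1)w_l^2/2}\le\rho_l^{1/2}$. This settles the case $j=1$.

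Since $\sqrt\rho\le1+\sqrt{\rho-1}$, we also have $\psi_1\le1+1/|w_1|$, and hence $\psi_1\le\rho_1^{(1-\beta)/2}\chi(w_1)$. For $j\ge2$ the product is therefore at most $K^{k/2}(3/\tau)^{(j-1-\beta)/2}\chi(w_1)$. This is integrable against $\tau^{a-1}$ because $j-1\le2a$. □

### Appendix A.2. Proof of Theorem 1

**Lemma A2.** *Under (C1) and (C2), $E(Q\mid\Sigma,Y)\le C\{\omega+\log(s_j/s_k)\}$.*

**Proof.** Put $\delta=v_M/s_k$ and $\Gamma=\delta\Sigma$, so that $\Gamma\ge V_i$. Let $D$ denote any factor of the form $Ce^{C\delta}$. The density of $\tau=t_i/\delta$ is $g(\tau)=\delta^a\tau^{a-1}L(\delta\tau)$. By (C1),

$$
g(\tau)\le Dg(\tau+1)\quad(\tau\ge1),\qquad g(\tau)\le D\tau^{a-1}g(\tau')\quad(\tau\le1,\ 2\le\tau'\le3).\tag{A7}
$$

Define

$$
f_i(z)=\int_0^\infty\phi(z;V_i+\tau\Gamma)g(\tau)\,d\tau,\qquad h_i(z)=\int_1^\infty\phi(z;V_i+\tau\Gamma)g(\tau)\,d\tau\le f_i(z).
$$

For $\tau\ge1$ and $A=V_i+\tau\Gamma$, we have $A+\Gamma\le2A$ and

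$$
(z+\Gamma^{1/2}v)^\top(A+\Gamma)^{-1}(z+\Gamma^{1/2}v)\le z^\top A^{-1}z+\|v\|^2 .
$$

With (A7), this gives

$$
h_i(z)\le De^{\|v\|^2/2}h_i(z+\Gamma^{1/2}v)\qquad\text{for all }z,v\in\mathbb R^k.\tag{A8}
$$

We next bound $\tilde f_i(z)=\int\phi(z;2V_i+\tau\Gamma)g(\tau)\,d\tau$. For $\tau\ge1$,

$$
2V_i+\tau\Gamma\le V_i+(\tau+1)\Gamma\le2(2V_i+\tau\Gamma).
$$

By (A1) and (A7), this range contributes at most $Dh_i(z)$.

For $\tau\le1$, let $\gamma_1\ge\dots\ge\gamma_k\ge1$ be the eigenvalues of $V_i^{-1/2}\Gamma V_i^{-1/2}$, and let $o$ be a unit eigenvector for $\gamma_1$. Note that $\gamma_l\le Cs_l/s_k$. After simultaneous diagonalization, Lemma A1 applies to $G=V_i+2\Gamma$ and $G_\tau=2V_i+\tau\Gamma$, with

$$
\rho_l=\frac{1+2\gamma_l}{2+\tau\gamma_l},\qquad K=Cs_j/s_k .
$$

Moreover, $\phi(z;V_i+2\Gamma)\le C\phi(z;V_i+\tau'\Gamma)$ for $2\le\tau'\le3$. Use (A7) and average over $\tau'$. Adding the two ranges gives

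$$
\tilde f_i(z)\le D(s_j/s_k)^{k/2}\chi(w_i)h_i(z),\qquad w_i=\frac{o^\top V_i^{-1/2}z}{\sqrt{1+2\gamma_1}}.
$$

Now set $B=\Gamma^{1/2}H$ and $z=y_i-Bx_i$. As a function of $H$, $w_i$ is affine with gradient norm $\|x_i\|\{\gamma_1/(1+2\gamma_1)\}^{1/2}\ge\|x_i\|/\sqrt3>0$. By (A8), the product $\prod_ih_i(y_i-\Gamma^{1/2}Hx_i)$ varies by at most a factor $D$ on each unit cube. Applying (A6) on each cube of a partition and summing, we obtain

$$
\tilde M(Y\mid\Sigma)\le D(s_j/s_k)^{mk/2}\int\prod_ih_i(y_i-Bx_i)\,dB\le D(s_j/s_k)^{mk/2}M(Y\mid\Sigma).
$$

The lemma follows from (A3) and Jensen's inequality. □

**Proof of Theorem 1.** If $k\le2a+1$, then $j=k$. Lemma A2 and (A4) give $E(Q\mid Y)\le C$.

For general $k$, put $y=2+\|Y\|_F$. Restrict the integral defining $M(Y)$ to $\|B\|_F\le1$, $1\le t_i\le2$ and $y^2I\le\Sigma\le2y^2I$. By (A5), $M(Y)\ge cy^{-k(m+\nu)}$. Hence (A3) gives $E(Q\mid Y)\le C\log y$.

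The MSE bounds follow from $\|\hat\theta-\theta^0\|_F^2\le2v_ME(Q\mid Y)+2\|Y-\theta^0\|_F^2$. □

### Appendix A.3. Proofs of Theorem 2 and Corollary 1

Let $R$ be large, and put $\ell=\log R$ and $\Delta=\operatorname{diag}(R^2I_r,I_{k-r})$. Partition $\Sigma$ after its first $r$ coordinates. Let $\sigma_1$ be the smallest eigenvalue of $\Sigma_{11}$ and $\sigma_2$ the largest eigenvalue of $\Sigma_{22}$. Put

$$
\kappa=\sigma_1/\sigma_2,\qquad T=R^2/(\ell^2\sigma_1).
$$

Let $\mathcal T$ be the event that at least $n_1$ outlying areas have $t_i>T$. Let $\Pi_R$ be the prior probability that $\Delta\le t_i\Sigma\le4\Delta$ for all $i\le n$ and $t_i\Sigma\le4I$ for all $i>n$.

Let $\mathcal G$ be the set of $Y$ such that $\|y_i\|\le\ell$ for all $i>n$ and, for some $\xi\in\mathcal K$, $\|y_i-(R\xi_i,0)\|\le\ell$ for all $i\le n$. If $\|\eta\|_F\le\ell/2$, then $P_\eta(\mathcal G^c)\le Ce^{-c\ell^2}$, which is smaller than any fixed power of $1/R$. Integrating over $\xi$ also shows that

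$$
P_\eta\text{ has a density bounded by }CR^{-rn}.\tag{A9}
$$

**Lemma A3.** *Under (C2), the following hold.*

*(a) For every set $J$ of $p$ ordinary areas,*

$$
\int_{\mathcal G}M(Y\mid\Sigma,\mathbf t)\,dY\le C\ell^C\prod_{i\le n}|I+t_i\Sigma_{22}|^{-1/2}\prod_{i>n,\,i\notin J}(1+t_i\sigma_1)^{-r/2}.
$$

*(b) Outside $\mathcal T$, the same integral is at most $Ce^{-c\ell^2}$.*

*(c) For $\theta^0$ as in (2), $M(\theta^0+e)\ge c\,\Pi_RR^{-rn}\exp\{-C(\|e\|_F^2+\|\eta\|_F^2)\}$.*

**Proof.** (a) Integrate over $Y$ first. On $\mathcal G$, the last $k-r$ coordinates of each outlying $y_i$ lie in a ball of radius $\ell$. So do the first $r$ coordinates of each ordinary $y_i$. For $i\notin J$, bound the probability of this ball by its volume times the maximum of the marginal normal density. For $i\in J$, keep the probability that $\|y_i\|\le\ell$. By (C2), the product of these $p$ probabilities integrates over $B$ to $C\ell^{kp}$.

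(b) Outside $\mathcal T$, some $p+r$ outlying areas have $t_i\sigma_1\le R^2/\ell^2$. Let $v=(v_1,0)$, where $v_1$ is a unit eigenvector of $\Sigma_{11}$ for $\sigma_1$. On these areas, the vector $(v_1^\top\xi_i)$ is at distance at least $c$ from the column space of the covariates, by compactness of $\mathcal K$ and of the unit sphere. Thus, for each $Y\in\mathcal G$, some unit vector $w$ supported on these areas has $X^\top w=0$ and $w^\top Yv\ge cR-C\ell$. Now (A2) gives $M(Y\mid\Sigma,\mathbf t)\le Ce^{-c\ell^2}$, and the volume of $\mathcal G$ is at most $CR^C$.

(c) Restrict the integral to $\|B\|_F\le1$ and the event defining $\Pi_R$. There, $V_i+t_i\Sigma$ is within constant factors of $\Delta$ for $i\le n$, and of $I$ for $i>n$. □

**Proof of Theorem 2.** *Step 1: prior moments of $\kappa$.* Let $\Omega=\Sigma^{-1}$. Block inversion gives

$$
\Sigma_{11}=\Omega_{11}^{-1}+\Omega_{11}^{-1}\Omega_{12}\Sigma_{22}\Omega_{21}\Omega_{11}^{-1}.
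$$

Evaluate this quadratic form at a leading unit eigenvector $v$ of $\Omega_{11}$. Since $\|\Omega_{21}v\|^2\le\|\Omega\|\|\Omega_{11}\|$ and $\sigma_2\|\Omega\|\ge1$, we get $\kappa\le2\|\Omega\|/\|\Omega_{11}\|$.

Under (C3), $\|\Omega\|$ has all moments, and $\|\Omega_{11}\|$ is at least a constant times a chi-squared variable with $r\nu$ degrees of freedom. By Hölder's inequality, for every $C$,

$$
E(\omega^C\kappa^{x})<\infty\qquad(0\le x<r\nu/2).\tag{A10}
$$

*Step 2: an integrated bound.* By (3), $\alpha=r(1-p/n_0)/2$ exceeds $a$. Choose $0<\gamma<\min(\alpha-a,r\nu)$ so small that $q=(r\nu+\gamma)/2$ satisfies

$$
2q\le n_1,\qquad 2q+2an_0\le(k-r+2b)n_1 .
$$

Put

$$
W=\min\Big\{1,\max_{i>n}(t_i\sigma_2)^\gamma\Big\}\le\kappa^{-\gamma}\sum_{i>n}(1+t_i\sigma_1)^\gamma .
$$

Taking the geometric mean of Lemma A3(a) over all $J$ replaces its last product by $\prod_{i>n}(1+t_i\sigma_1)^{-\alpha}$. By (C1), $P(t_i\le x)\le Cx^a$ for all $x>0$. Hence, for any fixed $\alpha'>a$,

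$$
E\{(1+t_i\sigma_1)^{-\alpha'}\mid\Sigma\}=\int_0^\infty\frac{\alpha'P(t_i\sigma_1\le x\mid\Sigma)}{(1+x)^{\alpha'+1}}\,dx\le C\sigma_1^{-a}.
$$

Using this with $\alpha'=\alpha$ and $\alpha'=\alpha-\gamma$ gives

$$
E\Big\{W\prod_{i>n}(1+t_i\sigma_1)^{-\alpha}\,\Big|\,\Sigma\Big\}\le C\kappa^{-\gamma}\sigma_1^{-an_0}.
$$

For the outlying areas, a union bound, (A1) and the choice of $q$ give

$$
\begin{aligned}
E\Big\{1_{\mathcal T}\prod_{i\le n}|I+t_i\Sigma_{22}|^{-1/2}\,\Big|\,\Sigma\Big\}
&\le C\big\{|I+T\Sigma_{22}|^{-1/2}(1+T)^{-b}\big\}^{n_1}\\
&\le C\omega^C(1+T\sigma_2)^{-q}(1+T)^{q-(k-r+2b)n_1/2}\\
&\le C\omega^C(\ell^2\kappa/R^2)^{q}(\ell^2\sigma_1/R^2)^{an_0}.
\end{aligned}
$$

The two groups of local parameters are independent a priori, and the powers of $\sigma_1$ cancel in the product. Since $0<q-\gamma<r\nu/2$, Lemma A3(a), Lemma A3(b) and (A10) yield

$$
\int_{\mathcal G}E(W\mid Y)M(Y)\,dY\le C\ell^CR^{-r\nu-2an_0-\gamma}.\tag{A11}
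$$

*Step 3: the posterior of $W$.* Consider the event that $\Delta\le\Sigma\le2\Delta$, that $1\le t_i\le2$ for $i\le n$, and that $t_i\le R^{-2}$ for $i>n$. By (A5) and (C1), it gives $\Pi_R\ge cR^{-r\nu-2an_0}$. Define

$$
\mathcal H=\{Y\in\mathcal G:\ M(Y)\ge R^{-r(n+\nu)-2an_0-\gamma/4}\}.
$$

If $c_0$ is small, Lemma A3(c) shows that $P_\eta(\mathcal H)\to1$ uniformly over $\|\eta\|_F^2\le c_0\ell$. By (A9) and (A11),

$$
E_\eta\{1_{\mathcal H}E(W\mid Y)\}\le C\ell^CR^{-3\gamma/4}.
$$

By Markov's inequality, with probability tending uniformly to one, $Y\in\mathcal G$ and $E(W\mid Y)\le R^{-\gamma/2}$.

*Step 4: conclusion.* For such $Y$, the event $\mathcal E=\{\max_{i>n}t_i\sigma_2>R^{-1/4}\}$ has posterior probability at most $R^{-\gamma/4}$. Outside $\mathcal E$,

$$
d(\theta)^2\le\sum_{i>n}\sum_{l>r}u_{il}^2\le\sigma_2\sum_{i>n}u_i^\top\Sigma^{-1}u_i\le R^{-1/4}\sum_iu_i^\top\Sigma^{-1}u_i/t_i .
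$$

Also, $d(\theta)\le d(Y)+\|\theta-Y\|_F$, so Theorem 1(b) gives $E\{d(\theta)^2\mid Y\}\le C\ell^2$ on $\mathcal G$. By (A4) and the Cauchy–Schwarz inequality,

$$
E\{d(\theta)\mid Y\}\le CR^{-1/8}+C\ell R^{-\gamma/8}.
$$

Decreasing $c_0$ if necessary completes the proof. □

**Proof of Corollary 1.** The upper bound is Theorem 1(b). For the lower bound, take $r=k-1$, $b=0$ and $n_0=\lfloor rp/(r-2a)\rfloor+1$. Then $m>m_0$ implies (3).

Let $\eta$ vanish except for $\eta_{mk}=\sqrt{c_0\ell}$. The other ordinary covariate vectors span $\mathbb R^p$, so $d(\theta^0)\ge c\sqrt\ell$. By convexity,

$$
\|\hat\theta-\theta^0\|_F\ge d(\theta^0)-E\{d(\theta)\mid Y\}.
$$

Theorem 2 therefore shows that the average of $\operatorname{MSE}(\theta^0)$ over $\xi\in\mathcal K$ is at least $c\ell$. Since $\|\theta^0\|_F\le CR$, it remains only to rescale $R$. □

### Appendix A.4. Proof of Theorem 3

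**Proof.** If $\epsilon>\epsilon^*$ and $m$ is large, then (3) holds with $\lfloor\epsilon m\rfloor-1$ outlying areas. The choice of $\eta$ in the preceding proof adds one nonzero area and makes the MSE unbounded.

Now let $\epsilon<\min(\epsilon^*,1/2)$. By regression equivariance and relabeling, we may assume that $\theta_i^0=0$ for $i>n$. Put $\bar y=2+\max_{i>n}\|y_i\|$ and $\mu=1+s_r$. We shall prove that

$$
E(\mu\mid Y)\le C\bar y^{\,C},\qquad\text{whatever }y_1,\dots,y_n\text{ are}.\tag{A12}
$$

Here $j=r$. Thus Lemma A2, (A4) and (A12) give $E(Q\mid Y)\le C\log\bar y$, which bounds the MSE.

*Step 1: one area.* Put $\Lambda=I+\Sigma/\mu$ and $A_\tau=I+\tau\Sigma/\mu$. Define

$$
\alpha_1=r/2-a>0,\qquad \alpha_2=a+b+(k-r)/2,\qquad F(x)=x^{-\alpha_1}(1+x/\mu)^{-\alpha_2}.
$$

Substituting $t=\tau/\mu$ and using (A1) with $C_0=\max(1,v_M)$, we have

$$
f_i(z)=\int\phi(z;V_i+t\Sigma)\pi(t)\,dt\le C\mu^{-a}\int_0^\infty\tau^{a-1}(1+\tau/\mu)^{-a-b}\phi(z;C_0A_\tau)\,d\tau .
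$$

Let $\zeta=1+z^\top\Lambda^{-1}z$. For $\tau\le1$, apply Lemma A1 with $G=C_0\Lambda$, $\rho_l=(\mu+s_l)/(\mu+\tau s_l)$ and $K=2$. This part of the integral is at most

$$
C|\Lambda|^{-1/2}e^{-c\zeta}\chi(w)\le C|\Lambda|^{-1/2}F(\zeta)\chi(w),
$$

where $w=o^\top(C_0\Lambda)^{-1/2}z$ and $o$ is a leading unit eigenvector of $\Sigma$.

For $\tau\ge1$, we have $A_\tau\le\tau\Lambda$. If $l\le r$, then $\mu\le\omega s_l$, so the ratio $(\mu+\tau s_l)/(\mu+s_l)$ is at least $\tau/(2\omega)$. If $l>r$, then $s_l\le\mu$, so by (A1) the ratio is at least $(1+\tau/\mu)/(2\omega)$. This part of the integral is therefore at most

$$
C\omega^{k/2}|\Lambda|^{-1/2}\int_1^\infty F(\tau)e^{-c\zeta/\tau}\frac{d\tau}{\tau}\le C\omega^{k/2}|\Lambda|^{-1/2}F(\zeta).
$$

The last step uses $\tau=\zeta x$ and $F(\zeta x)\le F(\zeta)x^{-\alpha_1}\max(1,x^{-\alpha_2})$. In total,

$$
f_i(z)\le C\omega^{k/2}\mu^{-a}|\Lambda|^{-1/2}F(\zeta)\chi(w).\tag{A13}
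$$

*Step 2: integration over $B$.* Write $B=\Lambda^{1/2}H$, and put

$$
\zeta_i(H)=1+\|\Lambda^{-1/2}y_i-Hx_i\|^2,\qquad h=1+\|H\|_F^2 .
$$

For $i\le n$, the inequality $\zeta_i(0)\le C\{\zeta_i(H)+h\}$ gives

$$
F(\zeta_i(H))F(h)\le CF(\zeta_i(0))\le C\mu^{\alpha_2}\zeta_i(0)^{-k/2-b}.
$$

By (C2), all but at most $p-1$ of the areas $i>n$ have $\|Hx_i\|\ge c\|H\|_F$. For these areas $h\le C\bar y^2\zeta_i(H)$, and so $F(\zeta_i(H))\le C\bar y^{\,C}F(h)$. For the others, use $F(\zeta_i(H))\le1$. Hence

$$
\prod_iF(\zeta_i(H))\le C\bar y^{\,C}\mu^{\alpha_2n}F(h)^{m-2n-p+1}\prod_{i\le n}\zeta_i(0)^{-k/2-b}.
$$

Since $\epsilon<1/2$, we have $2\alpha_1(m-2n-p+1)>kp$ for large $m$. Also, $F(h)\le h^{-\alpha_1}$. Using (A13) and summing (A6) over unit cubes gives

$$
M(Y\mid\Sigma)\le C(\omega\bar y)^C\mu^{-q}U,\qquad U=|\Lambda|^{-(m-p)/2}\prod_{i\le n}\zeta_i(0)^{-k/2-b},\tag{A14}
$$

where $q=am-\alpha_2n=\alpha_2(\epsilon^*m-n)$. Since $\epsilon<\epsilon^*$, we have $q>1+k(k+1)$ for large $m$.

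*Step 3: comparison with other global matrices.* Let $\Lambda\le\Sigma'\le2\Lambda$. Restrict the integral defining $M(Y\mid\Sigma')$ to $\|H\|_F\le1$ and $\zeta_i(0)\le t_i\le2\zeta_i(0)$. Each normal density is then at least $c|\Lambda|^{-1/2}\zeta_i(0)^{-k/2}$, and each interval has prior probability at least $c\zeta_i(0)^{-b}$. Thus $M(Y\mid\Sigma')\ge c\bar y^{-C}U$.

Since $I\le\Sigma'\le2\omega\Sigma$, we also have $\pi_0(\Sigma)\le C\omega^Ce^{-c\omega}\pi_0(\Sigma')$.

Let $\varrho(\Sigma,\Sigma')$ be the smallest $x$ with $\Sigma'/x\le\Sigma\le x\Sigma'$. As $\Sigma\le\mu\Sigma'$, it satisfies $\varrho\le2\omega\mu$. The factor $e^{-c\omega}$ absorbs all powers of $\omega$, so (A14) gives

$$
\mu\,\pi_0(\Sigma)M(Y\mid\Sigma)\le C\bar y^{\,C}\varrho(\Sigma,\Sigma')^{1-q}\pi_0(\Sigma')M(Y\mid\Sigma').
$$

Integrate with respect to $\iota$ over $\{\Lambda\le\Sigma'\le2\Lambda\}$, a set of constant measure. Extend the integral on the right to all $\Sigma'$, and then integrate over $\Sigma$.

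By invariance, $\int\varrho(\Sigma,\Sigma')^{1-q}\iota(d\Sigma)$ does not depend on $\Sigma'$. It is finite because $\iota\{\Sigma:\varrho(\Sigma,I)\le x\}\le Cx^{k(k+1)}$. Hence $E(\mu\mid Y)M(Y)\le C\bar y^{\,C}M(Y)$, which is (A12). □

### Appendix A.5. Proof of Theorem 4

**Proof.** We use the notation of Appendix A.3 with $r=k-1$, and choose $n$ below. Put $N_1=2N+k+1$.

In case (i), the event used in Step 3 of the proof of Theorem 2 gives $\Pi_R\ge cR^{-\alpha}$ with $\alpha=N_1+2an_0$. In case (ii), use instead the event that $\Delta\le R^2\Sigma\le2\Delta$, that $R^2\le t_i\le2R^2$ for $i\le n$, and that $t_i\le1$ for $i>n$. It gives the same bound with $\alpha=N_1+2bn$. By Lemma A3(c) with $\eta=0$,

$$
E_0\log M(Y)\ge-(rn+\alpha)\ell-C.\tag{A15}
$$

Choose numbers $z_i$, $i>n$, so that any $p+1$ of the vectors $(x_i,z_i)$ are linearly independent. Put $\eta_i=(0,\dots,0,A\sqrt\ell\,z_i)$, where $A$ is a large constant. We claim that, for some $\alpha'>\alpha$,

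$$
E_\eta M(Y)\le C\ell^CR^{-rn-\alpha'}.\tag{A16}
$$

Suppose first that $p+1$ ordinary areas have $t_i\sigma_2\le1$. A unit vector $w$ supported on them with $X^\top w=0$ has $\sum w_iz_i\ne0$. Applying (A2) with $v=(0,\dots,0,1)$ gives $E_\eta M(Y\mid\Sigma,\mathbf t)\le CR^{-cA^2}$, where $c$ does not depend on $A$. This is negligible for large $A$. The contributions of $\mathcal G^c$ and $\mathcal T^c$ are negligible by (A2) and Lemma A3(b).

For the remaining $(\Sigma,\mathbf t)$, use (A9) and Lemma A3(a), with $J$ containing every ordinary area that has $t_i\sigma_2\le1$. After integration over $\mathbf t$, the contribution given $\Sigma$ is at most $C\ell^CR^{-rn}D_\Sigma$, where

$$
D_\Sigma=\Big\{(1+T\sigma_2)^{-1/2}\int_T^\infty\pi(t)\,dt\Big\}^{n_1}\Big\{\int_{t\sigma_1>\kappa}(1+t\sigma_1)^{-r/2}\pi(t)\,dt\Big\}^{n_0-p}.
$$

We bound $D_\Sigma$ uniformly, using $T\sigma_2\kappa=T\sigma_1=R^2/\ell^2$.

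In case (i),

$$
D_\Sigma\le(1+T\sigma_2)^{-n_1/2}(1+\kappa)^{-r(n_0-p)/2}\le(\ell/R)^{\alpha'},\qquad\alpha'=\min\{n_1,r(n_0-p)\}.
$$

Since $r>2a$, we can fix $n_0$ with $r(n_0-p)>N_1+2an_0$. Then $\alpha'>\alpha$ for all large $m$.

In case (ii), let $\gamma=\min(a/2,1/4)$. We have $1+t\sigma_1\ge\min(1,t)(1+\sigma_1)$ and $Et_i^{-\gamma}<\infty$. The second integral in $D_\Sigma$ is therefore at most $C\{(1+\kappa)(1+\sigma_1)\}^{-\gamma}$. Fix $n_1>N_1+2b(p+r-1)$, and let $m$ be so large that $\gamma(n_0-p)\ge(b+1/2)n_1$. Then

$$
D_\Sigma\le C\{(1+T\sigma_2)(1+\kappa)\}^{-n_1/2}\{(1+T)(1+\sigma_1)\}^{-bn_1}\le C(\ell/R)^{\alpha'},
$$

with $\alpha'=(1+2b)n_1>\alpha$. This proves (A16).

Finally, put $\Phi(\theta^0)=E_{\theta^0}\log M(Y)$. Differentiating $M$ gives Brown's formula $\nabla_{y_i}\log M(Y)=V_i^{-1}(\hat\theta_i-y_i)$. By (A3) and the bound $M(Y)\ge ce^{-C\|Y\|_F^2}$, this gradient grows at most linearly. We may therefore differentiate under the expectation:

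$$
\nabla_{\theta_i^0}\Phi=V_i^{-1}(E_{\theta^0}\hat\theta_i-\theta_i^0).
$$

By (A15), (A16) and Jensen's inequality, there is $\xi\in\mathcal K$ for which $\Phi$ falls by at least $c\ell$ as the ordinary means move from $0$ to $\eta$. This segment has length at most $C\sqrt\ell$. At some point on it, the bias therefore has norm at least $c\sqrt\ell$. Rescaling $R$ completes the proof. □

### Appendix A.6. Proof of Theorem 5

**Proof.** Let $\gamma_1\ge\dots\ge\gamma_k$ be the eigenvalues of $V_i^{-1/2}\Sigma V_i^{-1/2}$, and put $\delta=1/\gamma_k\to0$. The matrix $V_i^{-1/2}S_{GL,i}V_i^{1/2}$ is symmetric with eigenvalues $(1+t_i\gamma_l)^{-1}$, so

$$
(1+t_i/\delta)^{-1}\le\|S_{GL,i}\|_F\le C(1+t_i/\delta)^{-1}.
$$

Constants may now depend on the fixed residual $y_i-Bx_i$. The exponential factor of the likelihood lies in $[c,1]$. Hence, up to bounded factors, the unnormalized posterior density of $t_i$ is $\pi(t)G(t)$, where

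$$
(t+\delta)^{-k/2}\le G(t):=\prod_l(t+1/\gamma_l)^{-1/2}\le t^{-(k-1)/2}(t+\delta)^{-1/2}.
$$

Suppose that $k\le2a$. For fixed $K$, the mass of $(0,K\delta)$ is $O(\delta^{a-k/2})$. The mass of $(\delta,1)$ is at least $c\int_\delta^1t^{a-1-k/2}dt\ge c\delta^{a-k/2}\log(1/\delta)$. Thus $t_i/\delta\to\infty$ in posterior probability, which proves (a).

Suppose that $k>2a$. The mass of $(0,\delta)$ is at least $c\delta^{a-k/2}$, and the mass of $(\delta,\infty)$ is at most $C\delta^{a-k/2}$. Thus $P(t_i<\delta\mid B,\Sigma,y_i)\ge c$, which proves (b). □
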